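# Multiplier rescaling and the complexity of the variable-penalty alternating directions method

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the penalty matrix $H$ of the alternating directions method is changed, one must decide what becomes of the multiplier $y$. We compare the rules that hold $H^{-\theta}y$ fixed. The customary rule is $\theta=0$, and the method of Kontogiorgis and Meyer is $\theta=1$. We consider convex problems with $m$ linear constraints and a saddlepoint, normalized starting points, and penalties that decrease in the semidefinite order between $\kappa I$ and $I$. For fixed $\theta$ and $\kappa>1$, large $m$, and $\varepsilon$ small enough in terms of $m$, the worst-case number of iterations needed to reach residual $\varepsilon$ is of order $\gamma_m/\varepsilon^2$. Here $\gamma_m$ is $\kappa^{(1-2\theta)m}$ for $0\le\theta<1/2$, $m$ for $\theta=1/2$, $\log\log m$ for $1/2<\theta<1$, and $1$ for $\theta=1$. For $\theta$ outside $[0,1]$ the dependence on $m$ is exponential. Thus $\theta=1$ is the only exponent with a dimension-free bound. It is also the only one that guarantees bounded iterates in Hilbert space. On an explicit polyhedral problem with $\kappa=100$ and a fixed tolerance, the customary rule needs at least $2^{m-4}$ iterations and the rule $\theta=1$ needs fewer than 2600.

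**Keywords:** alternating direction methods, variable metric, iteration complexity, operator monotone functions.

**Abbreviated title:** multiplier rescaling in ADI.

## 1 Introduction

We are concerned with the alternating directions method (ADI, also known as ADMM) for the problem

$$\min_{x,z}\ G_1(x)+G_2(z)\quad\text{subject to}\quad Ax+b=Bz, \tag{1}$$

in which $G_1$ and $G_2$ are closed, proper and convex, and there are $m$ constraints.

**Assumption 1.1** *The Lagrangian $G_1(x)+G_2(z)+y^T(Ax+b-Bz)$ has a saddlepoint $(x^*,z^*,y^*)$.*

Write $\|u\|_H^2=u^THu$. With a symmetric positive definite penalty matrix $H_t$, one iteration is

$$x^{t+1}\in\operatorname*{argmin}_x\ G_1(x)+{y^t}^TAx+\tfrac12\|Ax+b-Bz^t\|_{H_t}^2, \tag{2}$$

$$z^{t+1}\in\operatorname*{argmin}_z\ G_2(z)-{y^t}^TBz+\tfrac12\|Ax^{t+1}+b-Bz\|_{H_t}^2, \tag{3}$$

$$\bar y^{t+1}=y^t+H_t(Ax^{t+1}+b-Bz^{t+1}). \tag{4}$$

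A new penalty $H_{t+1}$ is then chosen. An implementation that stores $p^{t+1}=H_t^{-\theta}\bar y^{t+1}$, and leaves this vector alone when the penalty changes, continues with the multiplier

$$y^{t+1}=H_{t+1}^{\theta}H_t^{-\theta}\,\bar y^{t+1}. \tag{5}$$

Three values of $\theta$ arise naturally. The value $\theta=0$ preserves the multiplier. This is the customary choice, and users of the scaled variable $H^{-1}y$ are told to rescale it accordingly [5, section 3.4.1]. The value $\theta=1/2$ results from multiplying the constraints by $H^{1/2}$, using a unit penalty, and preserving the multiplier of the scaled constraints. The value $\theta=1$ omits the rescaling of $H^{-1}y$, and gives the algorithm of Kontogiorgis and Meyer [13]. For a constant penalty all the rules coincide.

We ask how much the choice of $\theta$ matters. We work under the hypotheses of [13], after discarding finitely many iterations and scaling the objective.

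**Assumption 1.2** *The minima in (2) and (3) are attained.*

**Assumption 1.3** *$\kappa I\succeq H_0\succeq H_1\succeq\cdots\succeq I$, where $\kappa>1$.*

The error $\alpha_t$ and the residual $r_t$ are defined by

$$\begin{aligned}\alpha_t&=\|y^t-y^*\|_{H_t^{-1}}^2+\|B(z^t-z^*)\|_{H_t}^2,\\ r_t^2&=\|Ax^{t+1}+b-Bz^{t+1}\|_{H_t}^2+\|B(z^{t+1}-z^t)\|_{H_t}^2 .\end{aligned}\tag{6}$$

The two terms of $r_t^2$ control the usual primal and dual residuals at $(x^{t+1},z^{t+1},\bar y^{t+1})$.

Work subsequent to [13] has concentrated on $\theta=0$. Convergence was established by He, Yang and Wang [12] and by He, Liao, Han and Yang [11] under conditions of the type

$$(1+\sigma_t)^{-1}H_t\preceq H_{t+1}\preceq(1+\sigma_t)H_t,\qquad \textstyle\sum_t\sigma_t<\infty . \tag{7}$$

Combettes and Vũ [6] give an abstract treatment of such conditions. Gonçalves, Melo and Alves [10] bound the number of iterations by a multiple of $\varepsilon^{-2}\prod_t(1+\sigma_t)$. The same product appears in the analysis of node-specific penalties by Xu et al. [15]. For strongly convex quadratic programs, Zaupa and Johansson [16] offset a corresponding factor by spacing out the updates. Under assumption 1.3 the product can be as large as $\kappa^m$. We know of no earlier result that decides whether this growth actually occurs.

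A related distinction is familiar in online learning, where $\theta=0$ and $\theta=1$ resemble mirror descent and dual averaging; see Duchi, Hazan and Singer [7] for matrix versions. Orabona and Pál [14] show that mirror descent with a decreasing learning rate can have linear regret on unbounded domains. Fang et al. [9] repair this by shrinking the iterate toward its starting point. In our setting the penalties stay in a fixed interval, and the difference between the rules comes from the dimension.

We show that the factor $\kappa^m$ does occur for $\theta=0$, and we find the order of the corresponding factor for every $\theta\in[0,1]$. It is bounded only for $\theta=1$. The bound on $\alpha_t$ in that case is implicit in [13, inequality (23)].

Section 2 states and proves the complexity theorem. Section 3 gives an example with an exponential gap between $\theta=0$ and $\theta=1$ at a fixed tolerance. Section 4 contains corollaries on Hilbert spaces, diagonal penalties, and penalties that move in both directions. Section 5 lists some open questions.

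## 2 The complexity theorem

A *run* consists of a problem, a saddlepoint, a penalty sequence and iterates of (2)–(5), subject to assumptions 1.1–1.3. It is *normalized* if $\alpha_0\le1$ and $\|y^*\|_{H_0^{-1}}\le1$. When $y^0=0$, the first condition implies the second. Taking suprema over normalized runs with $m$ constraints, we set

$$\Gamma_m=\sup\ \sup_t\alpha_t,\qquad N_m(\varepsilon)=\sup\ \inf\{t: r_t\le\varepsilon\}.$$

Both are nondecreasing in $m$, since trivial constraints can be added. The letters $c$ and $C$ denote positive constants that depend only on $\theta$ and $\kappa$ and may change from line to line.

**Theorem 2.1** *Fix $\theta\in\mathbb R$ and $\kappa>1$. For every sufficiently large $m$ there is $\varepsilon_m>0$ such that (i) and (ii) hold for $0<\varepsilon\le\varepsilon_m$.*

*(i) If $0\le\theta\le1$, then $\Gamma_m$ and $\varepsilon^2N_m(\varepsilon)$ lie between $c\gamma_m$ and $C\gamma_m$, where*

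$$\gamma_m=\begin{cases}\kappa^{(1-2\theta)m}&\text{if }0\le\theta<1/2,\\ m&\text{if }\theta=1/2,\\ \log\log m&\text{if }1/2<\theta<1,\\ 1&\text{if }\theta=1.\end{cases}$$

*(ii) If $\theta<0$ or $\theta>1$, they lie between $\exp(cm)$ and $\exp(Cm)$.*

*(iii) If $\theta=1$, then $\Gamma_m\le\kappa$ and $N_m(\varepsilon)\le1+4\kappa^2/\varepsilon^2$ for all $m$ and all $\varepsilon>0$.*

*(iv) The lower bounds hold already for polyhedral $G_1,G_2$ with $A=B=I$ and $b=0$. If $\theta\le1/2$, they hold with diagonal penalties.*

We need three classical facts. The first two are in [3, chapters V and VII], and the third is Markov's inequality [4].

**Lemma 2.2** *(a) If $H\succeq H'\succ0$ and $-1\le a\le0$, then $H'^a\succeq H^a$.*

*(b) If $H,H'$ are symmetric with spectra in $[1,\kappa]$, then $\|H^a-H'^a\|_F\le L\|H-H'\|_F$, where $L$ is the Lipschitz constant of $h\mapsto h^a$ on $[1,\kappa]$.*

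*(c) If a real polynomial of degree at most $n$ is bounded in absolute value by $S$ on an interval of length $l$, then its derivative is bounded there by $2n^2S/l$.*

Part (c) extends to polynomials with values in a Hilbert space, by taking inner products with unit vectors.

The proof of the theorem is divided into lemmas. Lemma 2.3 reduces the upper bounds to estimates on the effect of the penalty changes, which are made in lemmas 2.4–2.6. Lemmas 2.7–2.9 construct linear programs on which the effects of many changes accumulate. Lemma 2.10 supplies the change responsible for the term $\log\log m$.

Throughout we write

$$\Delta_t=H_t-H_{t+1}\succeq0,\qquad \tau_t=\operatorname{tr}\Delta_t,\qquad \rho_t=\|Ax^{t+1}+b-Bz^t\|_{H_t},$$

$$\beta_t=\alpha_t+\sum_{i<t}\rho_i^2,\qquad g_t=\|y^{t+1}-y^*\|^2_{H_{t+1}^{-1}}-\|\bar y^{t+1}-y^*\|^2_{H_t^{-1}} .$$

Note that $\sum_t\tau_t\le(\kappa-1)m$.

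**Lemma 2.3** *Every run satisfies $\|\bar y^{t+1}-y^*\|^2_{H_t^{-1}}\le\beta_t$ and $\beta_{t+1}\le\beta_t+g_t$. For $t\ge1$,*

$$r_t^2\le2\rho_t^2+4\|y^t-\bar y^t\|^2. \tag{8}$$

**Proof:** Let $\pi=Ax^{t+1}+b-Bz^{t+1}$ and $\delta=B(z^{t+1}-z^t)$. The optimality conditions of (2) and (3) are

$$-A^T(\bar y^{t+1}+H_t\delta)\in\partial G_1(x^{t+1}),\qquad B^T\bar y^{t+1}\in\partial G_2(z^{t+1}). \tag{9}$$

Compare them with the conditions at the saddlepoint, using monotonicity and the identity $A(x^{t+1}-x^*)=\pi+B(z^{t+1}-z^*)$. This gives

$$(\bar y^{t+1}-y^*)^T\pi+\delta^TH_tB(z^{t+1}-z^*)+\delta^TH_t\pi\le0 .$$

Since $y^t=\bar y^{t+1}-H_t\pi$ and $\rho_t=\|\pi+\delta\|_{H_t}$, expanding $\alpha_t$ yields the standard inequality

$$\|\bar y^{t+1}-y^*\|^2_{H_t^{-1}}+\|B(z^{t+1}-z^*)\|^2_{H_t}+\rho_t^2\le\alpha_t . \tag{10}$$

The first two claims follow, because $H_{t+1}\preceq H_t$.

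For $t\ge1$, monotonicity of $\partial G_2$ gives $(H_t\pi+y^t-\bar y^t)^T\delta\ge0$. Hence

$$r_t^2=\rho_t^2-2\pi^TH_t\delta\le\rho_t^2+2\|y^t-\bar y^t\|\,r_t,$$

which implies (8). ∎

The next lemma repeats the computation of [13], but retains a negative term that is discarded there.

**Lemma 2.4** *Let $\theta=1$ and $D=\alpha_0+(\kappa-1)\|y^*\|^2_{H_0^{-1}}$. Then*

$$\beta_t+\kappa^{-1}\sum_{i=1}^t\|y^i-\bar y^i\|^2\le D\quad\text{for all }t,\qquad\sum_{t\ge1}r_t^2\le4\kappa D .$$

**Proof:** We have $\bar y^{t+1}=H_tp^{t+1}$ and $y^{t+1}=H_{t+1}p^{t+1}$. The cross terms in $g_t$ cancel, leaving

$$g_t=-\|p^{t+1}\|^2_{\Delta_t}+\|y^*\|^2_{H_{t+1}^{-1}}-\|y^*\|^2_{H_t^{-1}} . \tag{11}$$

Also $\|y^{t+1}-\bar y^{t+1}\|^2=\|\Delta_tp^{t+1}\|^2\le\kappa\|p^{t+1}\|^2_{\Delta_t}$. Sum over $t$, use $H_t^{-1}\preceq\kappa H_0^{-1}$, and apply (8). ∎

**Lemma 2.5** *In a normalized run, $\beta_t\le\exp(Cm)$ for all $t$. If $0\le\theta\le1/2$, then $\beta_t\le C\gamma_m$.*

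**Proof:** Let $U_t=H_{t+1}^\theta H_t^{-\theta}$, so that

$$y^{t+1}-y^*=U_t(\bar y^{t+1}-y^*)+(U_t-I)y^*.$$

Put $\xi_t=\|(U_t-I)y^*\|_{H_{t+1}^{-1}}$, and let $\mu_t\ge1$ be any upper bound for the spectral norm of $H_{t+1}^{\theta-1/2}H_t^{1/2-\theta}$. With $X=\|\bar y^{t+1}-y^*\|_{H_t^{-1}}$ we have $g_t\le(\mu_tX+\xi_t)^2-X^2$. The right side is nondecreasing in $X$, and $X^2\le\beta_t$. Therefore

$$\sqrt{\beta_{t+1}}\le\mu_t\sqrt{\beta_t}+\xi_t . \tag{12}$$

By lemma 2.2(b), $\|U_t-I\|\le C\tau_t$ and $\xi_t\le C\tau_t$, and we may take $\mu_t=1+C\tau_t$. Thus $1+\sqrt{\beta_t}$ grows by a factor of at most $1+C\tau_t$ per step. This proves the first claim.

Let $0\le\theta<1/2$. By lemma 2.2(a), all eigenvalues of $H_t^{1/2-\theta}H_{t+1}^{2\theta-1}H_t^{1/2-\theta}$ are at least one, so the largest is at most the determinant. We may therefore take

$$\mu_t=(\det H_t/\det H_{t+1})^{1/2-\theta}.$$

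Concavity of $\log\det$ gives $\log\det H_t-\log\det H_{t+1}\ge\tau_t/\kappa$. Hence $\xi_t\le C(\mu_t-1)$, and (12) gives $\sqrt{\beta_{t+1}}+C\le\mu_t(\sqrt{\beta_t}+C)$. The claim follows from $\prod_t\mu_t\le\kappa^{(1/2-\theta)m}$.

Let $\theta=1/2$. We may take $\mu_t=1$, and $\xi_t=\|Z_ty^*\|$ with $Z_t=H_{t+1}^{-1/2}-H_t^{-1/2}\succeq0$. Since $\sum_tZ_t\preceq I$, the Cauchy–Schwarz inequality gives

$$\sum_t\xi_t\le\sum_t(\operatorname{tr}Z_t)^{1/2}\|y^*\|_{Z_t}\le\sqrt m\,\|y^*\|\le\sqrt{\kappa m}.\qquad∎$$

For $1/2<\theta<1$ we use an integral formula for $g_t$. Let

$$D_t(s)=(H_{t+1}+sI)^{-1}-(H_t+sI)^{-1}.$$

The usual integral representations of fractional powers give, for $-1<a<1$,

$$H_{t+1}^a-H_t^a=-\frac{\sin\pi a}{\pi}\int_0^\infty s^aD_t(s)\,ds .$$

We apply this to the first two terms of

$$\|H^\theta p-y^*\|^2_{H^{-1}}=p^TH^{2\theta-1}p-2p^TH^{\theta-1}y^*+{y^*}^TH^{-1}y^*.$$

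With $p=p^{t+1}$, the result is

$$g_t={y^*}^TD_t(0)y^*-c_1\int_0^\infty s^{2\theta-1}p^TD_t(s)p\,ds-2c_2\int_0^\infty s^{\theta-1}p^TD_t(s)y^*\,ds, \tag{13}$$

where $c_1=\pi^{-1}\sin((2\theta-1)\pi)$ and $c_2=\pi^{-1}\sin((1-\theta)\pi)$ are positive. Completing the square under the integral leaves the weight $1/s$, whose integral diverges at zero. The dimension determines where this divergence is cut off.

**Lemma 2.6** *If $1/2<\theta<1$ and $m\ge3$, every normalized run satisfies $\beta_t\le C\log\log m$.*

**Proof:** Let $\bar\beta=\max\{1,\sup_t\beta_t\}$, which is finite by lemma 2.5. Fix $T$. Consider the Hilbert space of families $u_t(\lambda)\in\mathbb R^m$, indexed by $t<T$ and $\lambda\in[0,1]$, with

$$|u|^2=\sum_{t<T}\int_0^1\|u_t(\lambda)\|^2d\lambda.$$

Write $R=(H_t-\lambda\Delta_t+sI)^{-1}$, so that $D_t(s)=\int_0^1R\Delta_tR\,d\lambda$. For each $s\ge0$ define two such families,

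$$P(s)=\big(\Delta_t^{1/2}Rp^{t+1}\big),\qquad Y(s)=\big(\Delta_t^{1/2}Ry^*\big).$$

The sum $|Y(s)|^2=\sum_{t<T}{y^*}^TD_t(s)y^*$ telescopes, and gives $|Y(s)|\le\kappa/(1+s)$. Put $Q^2=\int_0^\infty s^{2\theta-1}|P(s)|^2ds$. Summing (13), we obtain

$$\beta_T\le\kappa-c_1Q^2+2c_2\kappa\int_0^\infty\frac{s^{\theta-1}|P(s)|}{1+s}\,ds . \tag{14}$$

We bound $P$ near zero by polynomial approximation. Its Taylor coefficients at zero are the families

$$(-1)^k\Delta_t^{1/2}(H_t-\lambda\Delta_t)^{-k-1}p^{t+1}.$$

Since $\|p^{t+1}\|\le\|\bar y^{t+1}\|\le2(\kappa\bar\beta)^{1/2}$ and $\sum_t\tau_t\le\kappa m$, each has norm at most $C(m\bar\beta)^{1/2}$. Let $n=\lceil\log_2m\rceil$. On $[0,1/2]$ the Taylor polynomial $P_n$ of degree $n$ then differs from $P$ by at most $L=C\bar\beta^{1/2}$.

Let $S$ be the maximum of $|P_n|$ on $[0,1/2]$, and let $\delta=1/(8n^2)$. By lemma 2.2(c), $|P_n|\ge S/2$ on a subinterval of length $\delta$. As $s^{2\theta-1}$ is increasing,

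$$Q^2\ge(S/2-L)_+^2\,\frac{\delta^{2\theta}}{2\theta}.$$

Hence $|P|\le3(\delta^{-\theta}Q+L)$ on $[0,1/2]$, and the part of the integral in (14) over $[0,\delta]$ is at most $6(Q+L)$. By the Cauchy–Schwarz inequality, the remaining part is at most

$$Q\left(\int_\delta^\infty\frac{ds}{s(1+s)^2}\right)^{1/2}\le Q\sqrt{\log(1+8n^2)} .$$

Insert both estimates in (14) and maximize over $Q$. We get

$$\beta_T\le C\log(1+8n^2)+C\bar\beta^{1/2}.$$

Since $T$ is arbitrary, $\bar\beta\le C\log(1+8n^2)$. ∎

We turn to the lower bounds. They use problems of the form

$$\min_{x,z}\ f(x)-{y^*}^Tx+\iota_V(z)\quad\text{subject to}\quad x=z. \tag{15}$$

Here $f$ is closed and convex with $f\ge0=f(0)$, and $\iota_V$ is the indicator function of a subspace $V$ that is invariant under every $H_t$. We take $y^*,y^0\in V^\perp$ and $z^0\in V$. Then $(0,0,y^*)$ is a saddlepoint, and (2) and (3) have unique solutions.

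Write $w^t=y^t-y^*$ and $\bar w^t=\bar y^t-y^*$. By (9), a pair $(z^{t+1},\bar w^{t+1})\in V\times V^\perp$ is the one produced by the method if and only if

$$-q^{t+1}\in\partial f(x^{t+1}),\quad\text{where}\quad\begin{aligned}x^{t+1}&=z^{t+1}+H_t^{-1}(\bar w^{t+1}-w^t),\\ q^{t+1}&=\bar w^{t+1}+H_t(z^{t+1}-z^t).\end{aligned}\tag{16}$$

The next lemma lets us prescribe the path of the multiplier. It is a polygonal variant, allowing jumps, of the idea that suitably self-contracted curves are gradient trajectories of convex functions [8].

**Lemma 2.7** *Suppose that the vectors $a_j,b_j,d_j$, $j=1,\dots,J$, satisfy:*

*(a) $d_j^T(a_j-b_j)>0$;*

*(b) $a_{j+1}-b_j$ is orthogonal to $d_j$ and to $d_{j+1}$;*

*(c) $d_j^T(v-b_j)<0$ for $v=0$, for $v=b_l$ with $l>j$, and for $v=a_l$ with $l>j+1$.*

*Then, for every large integer $n$, there are affine functions $\ell_j$ with gradients $n^{-j}d_j$ such that $\varphi=\max\{0,\ell_1,\dots,\ell_J\}$ vanishes at $0$ and equals $\ell_j$ on the segment $[a_j,b_j]$.*

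**Proof:** Fix the constant terms by $\ell_J(b_J)=0$ and $\ell_j(b_j)=\ell_{j+1}(a_{j+1})$. By (a), as $n\to\infty$, the value $\ell_j(a_j)$ is positive and of exact order $n^{-j}$. For $j<J$, the value $\ell_j(b_j)$ is positive and of exact order $n^{-j-1}$. At every endpoint, $\ell_j=O(n^{-j})$.

By (b), $\ell_j$ and $\ell_{j+1}$ agree at $b_j$ and at $a_{j+1}$. For large $n$, $\ell_j$ is negative at all the points listed in (c). Hence $\varphi(0)=0$, and $\ell_l\le\ell_j$ at $a_j$ and $b_j$ whenever $l<j$. For $l>j$ the same inequalities follow by comparing orders of magnitude, except for $l=j+1$ at $b_j$, where equality holds. Thus $\varphi=\ell_j$ at $a_j$ and $b_j$, and by convexity on the segment between them. ∎

To convert a large error into many iterations, we use the well-known slow rotation of the method between two nearly parallel lines [1].

**Lemma 2.8** *In (15), let $\eta\in V^\perp$ and $\omega\in V$ be unit vectors, and let $\nu>0$. Suppose that $f$ is invariant under translations along $\omega+\nu\eta$, and that $\operatorname{dom}f$ is orthogonal to $\eta-\nu\omega$. Suppose also that $H_t=H_T$ for $t\ge T$, and that $H_T$ fixes $\eta$ and $\omega$. Then*

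$$r_t\ge0.6\,\nu\,|\langle\eta,w^T\rangle|\qquad\text{for }T\le t\le T+\nu^{-2}-1 .$$

**Proof:** Let $\chi_t=\langle\eta,w^t\rangle+i\langle\omega,z^t\rangle$. For $t\ge T$ we have $\bar w^{t+1}=w^{t+1}$. By (16), the relations $x^{t+1}\perp\eta-\nu\omega$ and $q^{t+1}\perp\omega+\nu\eta$ are the real and imaginary parts of

$$\chi_t=(1+i\nu)\chi_{t+1}.$$

In the stated range of $t$ it follows that

$$r_t\ge|\chi_{t+1}-\chi_t|=\nu(1+\nu^2)^{-(t+1-T)/2}|\chi_T|\ge\nu\exp(-1/2)\,|\chi_T|.\qquad∎$$

A *block* consists of matrices $\kappa I\succeq\Lambda\succeq\Lambda'\succeq I$ and vectors $y^*,u$ of the same dimension. It determines

$$u'=\Lambda'^{\theta}\Lambda^{-\theta}(u+y^*)-y^*,\qquad E=\|u\|^2_{\Lambda^{-1}},\qquad E'=\|u'\|^2_{\Lambda'^{-1}} .$$

Thus rule (5) turns the multiplier error $u$ into $u'$ when $\Lambda$ is replaced by $\Lambda'$. Blocks numbered $k=1,\dots,K$ form a *chain* if

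$$0<E_1<1,\qquad0<E_{k+1}<E_k',\qquad u_k^T\Lambda_k^{-1}u_k'\ge0,\qquad\sum_k\|y_k^*\|^2_{\Lambda_k^{-1}}\le1 . \tag{17}$$

**Lemma 2.9** *Let $\theta\ne1$, and suppose that a chain has total dimension at most $m-4$. Then $\Gamma_m\ge E_K'$, and $N_m(\varepsilon)\ge cE_K'/\varepsilon^2$ for all sufficiently small $\varepsilon$. These bounds hold on problems (15) with polyhedral $f$. The penalties are diagonal if those of the chain are.*

**Proof:** We make the multiplier error visit the blocks in turn, and lower the penalty of each block while the error is there.

*Step 1: the path.* Append a two-dimensional block with

$$\Lambda_{K+1}=\operatorname{diag}(\kappa,1),\quad\Lambda'_{K+1}=I,\quad y^*_{K+1}=0,\quad u_{K+1}=\sqrt{\frac{E_K'}{2\kappa+2}}\,(\kappa,1).$$

Then $E_{K+1}=E_K'/2$, and (17) still holds. Let $\eta=(1,-1)/\sqrt2$ in this block. We have

$$\eta^T\Lambda_{K+1}^{-1}u_{K+1}=0,\qquad a:=|\eta^Tu'_{K+1}|=|\kappa^{1-\theta}-1|\sqrt{\frac{E_K'}{4\kappa+4}}>0. \tag{18}$$

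Work in the direct sum of the blocks, with $y^*=(y_k^*)$ and initial penalty $\operatorname{diag}(\Lambda_k)$. For $k=1,\dots,K+1$ in turn, list the one-point segment at $u_k$, replace $\Lambda_k$ by $\Lambda_k'$, and list the one-point segment at $u_k'$. If $k\le K$, continue with the following polygon from $u_k'$ to $u_{k+1}$.

In the inner product defined by the inverse of the current penalty, $u_k'$ and $u_{k+1}$ are orthogonal. Use their normalizations as coordinate vectors in the plane they span. Choose an integer $l\ge2$ so large that, with $\psi=\pi/(2l)$,

$$R:=\sqrt{E_{k+1}}\,/\cos^l\psi\le\sqrt{E_k'}.$$

Put $v_i=R\cos^i\psi\,(\cos i\psi,\sin i\psi)$. The polygon has vertices $u_k',v_0,\dots,v_l=u_{k+1}$.

Denote all the listed segments, in order, by $[a_j,b_j]$, $j=1,\dots,J$. Let $d_j=H^{-1}(a_j-b_j)$, where $H$ is the penalty in force on segment $j$. We claim that

$$d_j^T(v-b_j)\le0\quad\text{for }v=0\text{ and for every later endpoint }v. \tag{19}$$

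This is trivial for one-point segments. For $[u_k',v_0]$ it holds because the first coordinate of each such $v$ is at most $R$.

For $[v_{i-1},v_i]$, the vector $v_{i-1}-v_i$ is a positive multiple of $(\sin i\psi,-\cos i\psi)$. It is orthogonal to $v_i$ and has nonpositive inner product with $v_{i+1},\dots,v_l$. An endpoint beyond the polygon has zero component in block $k$. Its component in block $k+1$ is $u_{k+1}$ or a nonnegative multiple of $u'_{k+1}$. By (17), its projection on the plane has first coordinate zero and second coordinate nonnegative. This proves (19). By (18), every $d_j$ is also orthogonal to $\eta$.

*Step 2: the problem.* Add a coordinate with penalty $1$ and optimal multiplier $0$. Give $a_j$, $b_j$ and $d_j$ the entries $\sigma(J+2-j)$, $\sigma(J+1-j)$ and $\sigma$ in this coordinate. Here $\sigma>0$ satisfies $E_1+\sigma^2(J+1)^2\le1$.

Condition (a) of lemma 2.7 now holds, and (19) gives (c). Condition (b) holds because $a_{j+1}\ne b_j$ only between two segments that were single points. Let $\varphi$ and $n$ be given by that lemma. The conjugate $\varphi^*$ is polyhedral, nonnegative and zero at the origin. Its domain is the convex hull of $0$ and the vectors $n^{-j}d_j$, so it is orthogonal to $\eta$.

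Add a last coordinate, with unit vector $\omega$, penalty $1$ and optimal multiplier $0$. Let $V=\mathbb R\omega$. For $\nu\ge0$ define

$$f_\nu\big(\xi+\lambda(\omega+\nu\eta)\big)=\varphi^*(-\xi)\qquad(-\xi\in\operatorname{dom}\varphi^*,\ \lambda\in\mathbb R),$$

and let $f_\nu=+\infty$ elsewhere. Start (15) from $z^0=0$ and $w^0=a_1$. Use the penalty of segment $j$ for $n^j$ iterations, $j=1,\dots,J$, and keep the last penalty thereafter. This run is normalized, and we have added four coordinates to the chain.

*Step 3: the iterates.* First let $\nu=0$. With $z^t=0$, condition (16) reads

$$H_t^{-1}(w^t-\bar w^{t+1})\in\partial\varphi(\bar w^{t+1}).$$

Since $n^{-j}d_j$ is a subgradient of $\varphi$ throughout $[a_j,b_j]$, the method traverses that segment in $n^j$ equal steps. At a penalty change, (5) carries $b_j$ to $a_{j+1}$. The error therefore follows the whole path, and $\Gamma_m\ge E_K'$. With $T=\sum_jn^j$, we also have $r_t>0$ for $t<T$, and $|\langle\eta,w^T\rangle|=a$.

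The first $T$ iterates depend continuously on $\nu$. Indeed, in the variables $(\xi,\lambda)$, problem (2) minimizes a fixed convex function plus a uniformly strongly convex quadratic whose coefficients are continuous in $(\nu,w^t,z^t)$. The other updates are affine.

Take $\nu=2\varepsilon/a$. For small $\varepsilon$ we have $r_t>\varepsilon$ for $t<T$, and $|\langle\eta,w^T\rangle|>5a/6$. By lemma 2.8, $r_t>\varepsilon$ for a further $\lfloor\nu^{-2}\rfloor$ iterations. Hence $N_m(\varepsilon)\ge a^2/(4\varepsilon^2)$, and (18) completes the proof. ∎

**Lemma 2.10** *Let $1/2<\theta<1$. For every $d\ge2$ there is a block of dimension $d$ with*

$$\|y^*\|_{\Lambda^{-1}}\le1,\qquad E'-E\ge c\log d,\qquad E'\le(Cd)^{2d}.$$

**Proof:** Let $h_i=\kappa-(\kappa-1)i/(2d)$ for $i=1,\dots,d$, and let $v$ have all entries equal to $\sqrt{(\kappa-1)/(2d)}$. Put

$$\Lambda=\operatorname{diag}(h_i),\qquad\Lambda'=\Lambda-vv^T\succeq I,\qquad y^*=v.$$

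With $R_s=(\Lambda+sI)^{-1}$ and $W(s)=v^TR_sv$, we have for $s\ge0$

$$c\exp(-s)\le W(s)\le\frac{\kappa-1}{\kappa+1},\qquad(\Lambda'+sI)^{-1}-R_s=\frac{R_svv^TR_s}{1-W(s)}.$$

In particular $\|y^*\|^2_{\Lambda^{-1}}=W(0)<1$. Define

$$F(s)=\sum_{k=1}^dk^{\theta-1}\prod_{i=1}^k\frac{h_i}{h_i+s}=\sum_{i=1}^d\frac{F_i}{h_i+s}.$$

The poles are at least $(\kappa-1)/(2d)$ apart, so the residues satisfy $|F_i|\le(Cd)^d$. For $0<\lambda\le1$, let $p_i=-\lambda F_i/v_i$ and $u=\Lambda^\theta p-v$. Then $E'\le(Cd)^{2d}$ and $v^TR_sp=-\lambda F(s)$. Formula (13) gives

$$E'-E\ge c\lambda\int_0^\infty s^{\theta-1}F(s)\exp(-s)\,ds-C\lambda^2\int_0^\infty s^{2\theta-1}F(s)^2ds . \tag{20}$$

The $k$-th product in $F$ lies between $\exp(-ks)$ and $(1+s/\kappa)^{-k}$. By the lower bound, the first integral is at least

$$c\sum_{k\le d}k^{\theta-1}(k+1)^{-\theta}\ge c\log d.$$

By the upper bound, $F(s)\le2d^\theta$ and $F(s)\le\kappa/s$ for all $s>0$, while for $s\le1$

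$$F(s)\le\sum_{k\ge1}k^{\theta-1}\exp\!\big(-ks/(2\kappa)\big)\le Cs^{-\theta}.$$

Splitting the second integral at $1/d$ and at $1$ shows that it is at most $C\log d$. A sufficiently small $\lambda$, independent of $d$, now gives the claim. ∎

We can now assemble the pieces.

**Proof of theorem 2.1:** Part (iii) follows from lemma 2.4, since $D\le\kappa$ in a normalized run.

For $\theta\ne1$, lemmas 2.5 and 2.6 bound $\bar\beta=\max\{1,\sup_t\beta_t\}$, and hence $\Gamma_m$. If $t\ge1$ and $r_t>\varepsilon$, then (8) forces $\rho_t>\varepsilon/2$ or $\|y^t-\bar y^t\|>\varepsilon/3$. We have $\sum_t\rho_t^2\le\bar\beta$. The estimate $\|U_t-I\|\le C\tau_t$ gives $\sum_t\|y^t-\bar y^t\|\le Cm\bar\beta^{1/2}$. The number of indices with $r_t>\varepsilon$ is therefore at most

$$1+4\bar\beta/\varepsilon^2+Cm\bar\beta^{1/2}/\varepsilon.$$

For $\varepsilon\le1/m$ this is at most $C\bar\beta/\varepsilon^2$, which proves all the upper bounds.

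For the lower bound when $\theta=1$, take (15) in $\mathbb R^2$ with $V=\mathbb R\omega$ and $f$ the indicator of $\mathbb R(\omega+2\varepsilon\eta)$. Let $H_t=I$, $y^*=0$, $y^0=\eta$ and $z^0=0$. Then $\alpha_0=1$, and lemma 2.8 gives $N_m(\varepsilon)\ge\lfloor1/(4\varepsilon^2)\rfloor$.

For the other values of $\theta$ we exhibit chains and apply lemma 2.9. This will also prove (iv).

*Case $\theta<1/2$.* A scalar block with $\Lambda=\kappa$, $\Lambda'=1$, $y^*=0$ and $u>0$ has $u'>0$ and $E'/E=\mu:=\kappa^{1-2\theta}$. Take $K=m-4$ copies, with $u_k$ scaled so that $E_k=\frac14(2^{-1/K}\mu)^{k-1}$. They form a chain with $E_K'\ge\mu^K/8$.

*Case $\theta=1/2$.* Take $K=m-4$ scalar blocks with $\Lambda_k=\kappa$, $\Lambda_k'=1$ and $y_k^*=-\sqrt{\kappa/K}$. Then $u_k'=u_k/\sqrt\kappa+\delta$, where $\delta=(\sqrt\kappa-1)/\sqrt K$. The choice $u_k=\frac12\sqrt\kappa\,(1+(k-1)\delta)$ gives a chain with $E_K'\ge(\sqrt\kappa-1)^2K/4$.

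*Case $1/2<\theta<1$.* Take the block of lemma 2.10, and put $g=E'-E$ and $K=\lceil8E'\rceil$. Make $K$ copies with $u$ and $y^*$ divided by $\sqrt K$. To copy $k$ add one coordinate with constant penalty $1$ and optimal multiplier $0$. Choose the entry of $u_k$ in that coordinate so that

$$E_k=\frac14+\frac{(k-1)g}{2K}.$$

The square of this entry is at least $1/8$, while $|u^T\Lambda^{-1}u'|/K\le E'/K\le1/8$. Hence $u_k^T\Lambda_k^{-1}u_k'\ge0$. Also $E_k'=E_k+g/K$. We have a chain with $E_K'\ge g/2\ge c\log d$ and dimension $K(d+1)\le\exp(Cd\log d)$. For large $m$, the choice $d=\lfloor\sqrt{\log m}\rfloor$ makes the dimension at most $m-4$ and gives $E_K'\ge c\log\log m$.

*Case $\theta>1$.* Let $a=2\theta-1>1$. Take $\Lambda=\operatorname{diag}(h_1,h_2)$ with $1<h_1<h_2\le\kappa$, and let $\Lambda'=\Lambda-\lambda\mathbf 1\mathbf 1^T$ and $y^*=0$. Then

$$\Lambda'^a=\Lambda^a-\lambda L+O(\lambda^2),\qquad L_{ii}=ah_i^{a-1},\quad L_{12}=L_{21}=\frac{h_2^a-h_1^a}{h_2-h_1}.$$

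The entry $L_{12}$ is the mean of $ah^{a-1}$ over $[h_1,h_2]$. Jensen's inequality and the strict concavity of the logarithm give $L_{12}>a(h_1h_2)^{(a-1)/2}$, so $\det L<0$. Choose $p$ with $p^TLp<0$, and let $u=\Lambda^\theta p$. For a small fixed $\lambda>0$ we have $u^T\Lambda^{-1}u'>0$ and

$$\mu:=\frac{E'}{E}=\frac{p^T\Lambda'^ap}{p^T\Lambda^ap}>1.$$

Scale $K=\lfloor(m-4)/2\rfloor$ copies as in the first case. Again $E_K'\ge\mu^K/8$. ∎

## 3 An explicit example

The tolerances $\varepsilon_m$ in theorem 2.1 may be very small. For $\theta=0$ and $\kappa=100$ we now show exponential behavior at a fixed tolerance.

The space consists of pairs of coordinates numbered $k=0,\dots,n$. Let $V$ be the subspace on which the first coordinate of every pair vanishes, and let $y^*=0$. The penalty on pair $k$ is $100I$ for $t<k$ and $I$ for $t\ge k$. Thus each diagonal entry changes at most once.

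The table gives the components in pair $k$, divided by $2^k$. The first two rows are prescribed for $0\le t\le n$. The last two are computed from the formulas in (16), for $1\le t\le n$.

| | $t<k$ | $t=k$ | $t=k+1$ | $t\ge k+2$ |
|---|---|---|---|---|
| $y^t$ | $0$ | $(1,\ 0)$ | $(0.75,\ 0)$ | $(0.75,\ 0)$ |
| $z^t$ | $0$ | $(0,\ 0.01)$ | $(0,\ 0.25)$ | $(0,\ 0.25)$ |
| $x^t$ | $0$ | $(0.01,\ 0.01)$ | $(-0.25,\ 0.25)$ | $(0,\ 0.25)$ |
| $q^t$ | $0$ | $(1,\ 1)$ | $(0.75,\ 0.24)$ | $(0.75,\ 0)$ |

The entries of $q^s$ are nonnegative, and the only negative entry of $x^t$ is in pair $t-1$. It follows that

$$\begin{aligned}\langle q^s,x^s\rangle&=-0.0475\cdot4^{s-1},\\ \langle q^s,x^t\rangle&\ge-0.1875\cdot4^{t-1}\ge-0.046875\cdot4^{s-1}&&(t<s),\\ \langle q^s,x^t\rangle&\ge0&&(t>s).\end{aligned}\tag{21}$$

So $x^s$ minimizes $\langle q^s,\cdot\rangle$ over $X=\operatorname{conv}\{0,x^1,\dots,x^n\}$. By (16), the table lists the iterates for $f=\iota_X$ and $\theta=0$. They satisfy

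$$\alpha_0=1.0001,\qquad r_t^2=0.2001\cdot4^t\quad(t<n).$$

The same verification applies in $\ell^2$, with $n=\infty$ and the closed convex hull. There the residual doubles at every iteration forever, although the problem is only to find a point of $X\cap V$, a set that contains the origin.

For finite $n\ge10$, add one more pair with constant penalty $I$ and unit vectors $\eta'\in V^\perp$ and $\omega\in V$. Now $m=2n+4$. Let $\eta_n$ be the first unit vector of pair $n$, and put

$$\eta=\frac{\eta_n-\eta'}{\sqrt2},\qquad\nu=2^{-n},\qquad\mu=2^n\,\frac{0.01+\nu^2}{1+\nu^2},\qquad\zeta=\frac{\nu(2^n-\mu)}{\sqrt2}.$$

The new components are zero for $t<n$. Add $\mu\eta'$ to $y^n$ and $-\zeta\omega$ to $z^n$. This adds $\mu\eta'-\zeta\omega$ to both $x^n$ and $q^n$. By the choice of $\mu$ and $\zeta$, every $x^t$ is orthogonal to $\eta-\nu\omega$, and every $q^t$ is orthogonal to $\omega+\nu\eta$.

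The only product in (21) that changes is $\langle q^n,x^n\rangle$. It increases by $\mu^2+\zeta^2<0.0005\cdot4^{n-1}$, so $x^n$ is still a minimizer over the modified $X$. Hence these are the first $n$ iterates when $f$ is the indicator of $X+\mathbb R(\omega+\nu\eta)$.

Since $\langle\eta,y^n\rangle>0.7\cdot2^n$, lemma 2.8 gives $r_t\ge0.42$ for $n\le t<n+4^n$. For $t<n$ we still have $r_t^2\ge0.2001$. Thus, with $\theta=0$,

$$r_t>0.4\qquad\text{for all }t<2^{m-4}.$$

Now use $\theta=1$ with the same problem, starting point and penalties. Lemma 2.4 gives $\sum_{t\ge1}r_t^2\le400.04$. The residual therefore reaches $0.4$ in fewer than 2600 iterations, whatever the value of $m$.

## 4 Corollaries

### 4.1 Hilbert spaces

In infinite dimensions, the choice of $\theta$ decides whether convergence can be guaranteed.

**Corollary 4.1** *Consider (1) on a real Hilbert space with $A=B=I$ and $b=0$. Let assumption 1.1 hold, and let the self-adjoint operators $H_t$ satisfy assumption 1.3.*

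*(i) If $\theta=1$, then $(x^t,z^t,y^t)$ converges weakly to a saddlepoint.*

*(ii) For every $\theta\ne1$ and $\kappa>1$ there is such a run in $\ell^2$ whose iterates are unbounded.*

**Proof:** (i) The proofs of lemmas 2.3 and 2.4 do not involve the dimension. Hence the iterates are bounded, $r_t\to0$, and $\|y^t-\bar y^t\|\to0$. By (9), the maximal monotone operator

$$(x,y)\mapsto(\partial G_1(x)+y)\times(\partial G_2^*(y)-x)$$

has values at $(x^t,\bar y^t)$ that tend strongly to zero. Its graph is sequentially closed in the weak-strong topology [2], so every weak cluster point is a saddlepoint.

Uniqueness follows from the variable-metric form of Opial's argument [6]. For each saddlepoint, (10) and (11) bound $\alpha_{t+1}-\alpha_t$ by a summable nonnegative sequence, so $\alpha_t$ converges. By monotonicity, $\operatorname{diag}(H_t,H_t^{-1})$ converges strongly to an operator $M\succeq\kappa^{-1}I$. Let $v,v'$ be weak cluster points of $(z^t,y^t)$. Subtracting the corresponding sequences $\alpha_t$ shows that $\langle(z^t,y^t),M(v-v')\rangle$ converges. Therefore $\|v-v'\|_M=0$.

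(ii) By the proof of theorem 2.1, for each $j\ge1$ there is a normalized run on a problem (15) with $\sup_t\alpha_t\ge8^j$. Multiply its vectors by $2^{-j}$ and replace $f$ by $4^{-j}f(2^j\,\cdot)$. The direct sum of the scaled problems is again of the form (15), with $y^*,y^0\in\ell^2$. Its subproblems separate, so $\sup_t\alpha_t\ge2^j$ for every $j$. ∎

Part (i) requires neither (7) nor convergence of $H_t$ in operator norm.

### 4.2 Diagonal penalties

For $\theta>1/2$, the growth of $\Gamma_m$ cannot be produced by diagonal penalties.

**Corollary 4.2** *If $\theta>1/2$ and all $H_t$ are diagonal, then every normalized run satisfies*

$$\alpha_t\le1+(\kappa-1)\frac{\theta^2}{2\theta-1}.$$

**Proof:** In one coordinate, with $y=h^\theta p$,

$$-\frac{d}{dh}\,\frac{(h^\theta p-y^*)^2}{h}=\frac{{y^*}^2-2(1-\theta)yy^*-(2\theta-1)y^2}{h^2}\le\frac{\theta^2}{2\theta-1}\,\frac{{y^*}^2}{h^2}.$$

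Integrate over each penalty change, sum over the coordinates, and apply lemma 2.3. ∎

This bound, too, is smallest at $\theta=1$.

### 4.3 Penalties that move in both directions

Per-constraint heuristics, such as those in [13, section 6] and [16], raise some penalties and lower others. An increase can be handled by applying the rule $\theta=1$ on the primal side.

For diagonal penalties, let $\tilde H_t$ be the entrywise maximum of $H_t$ and $H_{t+1}$. Replace $Bz^t$ in (2) and (6) by a vector $\zeta^t$, with $\zeta^0=Bz^0$, and replace (5) by

$$y^{t+1}=H_{t+1}\tilde H_t^{-1}\bar y^{t+1},\qquad\zeta^{t+1}=\tilde H_t^{-1}H_tBz^{t+1}. \tag{22}$$

Conditions (9) then hold with $\delta=Bz^{t+1}-\zeta^t$, so $r_t$ retains its meaning.

**Corollary 4.3** *Let assumptions 1.1 and 1.2 hold. Let the $H_t$ be diagonal with entries in $[1,\kappa]$, and let each entry have total variation at most $v$. Then the method with update (22) satisfies*

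$$\sum_{t\ge1}r_t^2\le6\kappa\left[\alpha_0+v\left(\|y^*\|^2+\|Bz^*\|^2\right)\right].$$

**Proof:** Inequality (10) remains valid with $\rho_t=\|Ax^{t+1}+b-\zeta^t\|_{H_t}$. Put $j_t=y^t-\bar y^t$ and $k_t=\zeta^t-Bz^t$.

First raise the penalty from $H_t$ to $\tilde H_t$. The multiplier part of the error does not increase. The computation (11), with the penalties inverted, shows that the primal part changes by at most

$$\|Bz^*\|^2_{\tilde H_t-H_t}-\|k_{t+1}\|^2.$$

Then lower the penalty to $H_{t+1}$. The primal part does not increase, and the multiplier part changes by at most

$$\|y^*\|^2_{H_{t+1}^{-1}-\tilde H_t^{-1}}-\kappa^{-1}\|j_{t+1}\|^2.$$

Summing, we obtain

$$\sum_{t\ge1}\left(\rho_t^2+\kappa^{-1}\|j_t\|^2+\|k_t\|^2\right)\le\alpha_0+v\left(\|y^*\|^2+\|Bz^*\|^2\right).$$

In the notation of lemma 2.3, monotonicity of $\partial G_2$ now gives $(H_t\pi+j_t)^T(\delta+k_t)\ge0$. Hence

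$$r_t^2\le\rho_t^2+2j_t^T\delta+2\pi^TH_tk_t+2j_t^Tk_t\le\rho_t^2+\tfrac12r_t^2+3\|j_t\|^2+3\kappa\|k_t\|^2,$$

and the claim follows. ∎

The bound is linear in $v$ and independent of $m$. Under the same hypotheses, the product $\prod_t(1+\sigma_t)$ in the bounds of [10, 15] can be exponential in $mv$.

## 5 Conclusions and future directions

For bounded decreasing penalty matrices, the treatment of the multiplier at a penalty change determines how the worst-case complexity of ADI depends on the number of constraints. The customary rescaling costs a factor of order $\kappa^m$, even on linear programs with diagonal penalties. Within the family (5), the rule of Kontogiorgis and Meyer is the only one whose complexity is independent of the dimension for general penalty matrices.

Our lower bounds choose the penalty sequence together with the problem. They do not show that a particular heuristic, such as per-constraint residual balancing, generates such a sequence, and it would be useful to know whether it can. We have also not determined how large $\varepsilon_m$ may be taken in theorem 2.1, or the exact exponential rate for $\theta$ outside $[0,1]$. Finally, the update (22) costs only two diagonal multiplications, and its effect in practical solvers remains to be tested.
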